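# Small Batches Limit Online Feature Updates under Generalized Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far feature updates can go under online generalized label shift, where an unknown feature map keeps the class conditionals invariant and each round reveals $B$ unlabeled samples. Wu et al. (2024) argue informally that aligning test and training features recovers this map over time. We grant their premise: for each candidate extractor, the expected violation of invariance is at most $\kappa$ times the expected misalignment. Consider $K\ge4$ classes, finitely many well-conditioned candidates, unrestricted label shift, $\kappa$ above an absolute constant, and an at least polynomially large horizon $T$. We prove that the minimax average static regret under the 0-1 loss is

$$\Theta\Big(\min\Big\{1,\ \kappa\Big(\frac{K}{BD}+\sqrt{\frac{K}{BD^3}}\Big)\Big\}\Big),\qquad D=\min\{B,\log T\}.$$

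The regret thus falls only logarithmically with $T$ and then stops at order $\min\{1,\kappa K/B^2\}$. The lower bound holds for every learner, with two candidates and a fixed test domain. The upper bound, attained by an inefficient algorithm, lets the domain change in every round.

## 1 Introduction

A deployed classifier rarely sees the distribution on which it was trained. Class frequencies move, sensors are replaced, and labels for the new data may never arrive. When only the class frequencies change, the problem is *online label shift*, and unlabeled data suffice for vanishing regret against a fixed predictor [1]. Later work competes with changing predictors as well [2, 3].

Wu et al. [4] consider the broader problem of *online generalized label shift*. The inputs of each class may now change too, provided that some unknown feature map removes the change. For example, a wildlife classifier may be moved to a new camera while the mix of species varies from night to night. Their method, OLS-OFU, accumulates small unlabeled batches and uses them to update the feature extractor.

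Their regret bounds cover ordinary label shift. For the generalized problem they give an informal argument [4, Section 3.4]: self-supervised updates align the two domains, an aligned extractor can stand in for the invariant map, and so the updated extractors should approach that map.

It is well known that alignment need not imply invariance [5, 6]. We show that the argument meets a second obstacle even when this implication holds. Under label shift, "aligned" must mean that the test features follow *some* mixture of the training classes, and the mixture can be new in every round. The learner has only $B$ samples with which to check it. A wrong extractor can hide its misalignment behind the changing label distribution forever.

We determine the size of this effect up to constants.

- **A floor for every learner.** For $K\ge4$ and $\kappa$ above a constant, we construct two environments whose unlabeled streams have exactly the same law. Every learner has average regret $\Omega(\min\{1,\kappa K/B^2\})$ in one of them.
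- **An algorithm that reaches the floor.** Estimating each round's misalignment directly gives accuracy $O(\sqrt{K/B})$. A one-sided Chebyshev statistic reaches $O(K/B^2)$ on long streams. For fixed $\kappa$, the critical batch size is therefore of order $\sqrt K$.
- **The rate in between.** For $M$ candidates, the two bounds match whenever $T\ge B^6(K+\log M)^3$.

The same rate, without $\kappa$, describes the smallest achievable misalignment. That statement needs no link between alignment and invariance.

## 2 Problem Setting & Related Work

We first fix notation. Let $\Delta^{K-1}$ be the probability simplex, $\mathbf e_k$ the $k$-th unit vector, and $u_-=\max\{-u,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. A classifier $f:\mathcal X\to\Delta^{K-1}$ has 0-1 loss $\ell(f;\mathcal P)=\mathbb E_{\mathcal P}[1-f(x)[y]]$.

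**Online generalized label shift adaptation.** We use the protocol of [4] and let the learner know the training distribution $\mathcal P^{\rm train}$. In round $t$, the learner chooses $f_t$ using the earlier batches. It then receives a batch $S_t=(x_t^1,\dots,x_t^B)$ of i.i.d. inputs from the test distribution $\mathcal P_t$, whose label marginal is $q_t$.

An *environment* draws $\mathcal P_1,\dots,\mathcal P_T$ independently from arbitrary laws. Every deterministic sequence is a special case. An extractor $h$ is *invariant* if $\mathcal P_t(h(x)\mid y)=\mathcal P^{\rm train}(h(x)\mid y)$ almost surely for all $t$.

The learner is given a set $\mathcal H$ of at most $M$ candidates $h:\mathcal X\to\mathbb R^d$ with $\|h(x)\|_2\le1$. Let $C_h$ be the matrix with columns $\mathbb E^{\rm train}[h(x)\mid y=k]$.

**Assumption 1.** Some $h\in\mathcal H$ is invariant. Every $C_h$ has rank $K$ and smallest singular value at least $\sigma$.

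**Misalignment.** Define

$$s_h(x)=\arg\min_{s:\ \mathbf 1^\top s=1}\|C_hs-h(x)\|_2,\qquad r_h(x)=h(x)-C_hs_h(x).$$

Both are affine functions of $h(x)$. They satisfy $\|r_h(x)\|_2\le2$ and $\|s_h(x)\|_2\le\rho:=3/\sigma$. If $h$ takes values in $\Delta^{K-1}$, then $r_h=0$ and $s_h=C_h^{-1}h$ is the usual confusion-matrix estimator [7]. Put $u_t(h)=\mathbb E_{\mathcal P_t}s_h(x)$. The *misalignment* of $h$ is

$$a_t(h)=\sum_{k=1}^K\big(u_t(h)[k]\big)_-+\big\|\mathbb E_{\mathcal P_t}r_h(x)\big\|_2 .$$

It vanishes exactly when the mean test feature is a mixture of the training class means. For one-hot features, this says that some reweighting of the training classes reproduces the entire test feature distribution.

**Violation of invariance.** A label shift method built on $h$ acts as if the labels had marginal $u_t(h)$ and the features had their training conditionals. The error in this belief is the total variation distance

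$$v_t(h)=\sup_{0\le\phi\le1}\Big|\mathbb E_{\mathcal P_t}\phi(h(x),y)-\sum_k u_t(h)[k]\,\mathbb E^{\rm train}[\phi(h(x),k)\mid y=k]\Big| .$$

An invariant $h$ has $u_t(h)=q_t$ and $a_t(h)=v_t(h)=0$. Unlike $a_t$, the quantity $v_t$ depends on the unseen labels. The next assumption is our quantitative form of the premise in [4].

**Assumption 2 (alignment certifies invariance).** For a known $\kappa\ge1$, we have $\mathbb E\,v_t(h)\le\kappa\,\mathbb E\,a_t(h)$ for all $t$ and all $h\in\mathcal H$.

**Objectives.** The average static regret is

$$\mathrm{Reg}=\frac1T\sum_{t=1}^T\mathbb E\,\ell(f_t;\mathcal P_t)-\inf_{h,g}\frac1T\sum_{t=1}^T\mathbb E\,\ell(g\circ h;\mathcal P_t).$$

The infimum is over invariant $h\in\mathcal H$ and all heads $g:\mathbb R^d\to\Delta^{K-1}$. The classifiers $f_t$ are unrestricted. For a rule that selects $h_t\in\mathcal H$ using the earlier batches, we also study

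$$\mathrm{Mis}=\frac1T\sum_{t=1}^T\mathbb E\min\{1,a_t(h_t)\}.$$

**Existing guarantees.** The bounds in [1–4] assume that the features in use are invariant. Generalized label shift was introduced offline in [6], where many samples come from a single test distribution.

The closest statistical results concern $T$ binomial observations with $B$ trials each and varying success probabilities. Their mixing law can be estimated [8, 9], or tested against a reference [10], at Wasserstein rate $1/B$ when $B\lesssim\log T$. For moderately larger $B$ the rate is $1/\sqrt{B\log T}$. Alignment constrains only the *support* of a mixing law. For fixed $K$, our rate is smaller than theirs by a factor $\min\{B,\log T\}$, and we also determine the dependence on $K$. Appendix A credits the techniques we use.

## 3 Method

### 3.1 Three Principles for Checking Alignment

An alignment check has to settle three questions. **Q1:** Which samples should be combined? **Q2:** What should be estimated from them? **Q3:** How much variance can be tolerated?

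**Principle 1: keep the rounds separate.** The aligned feature means form a convex set, and points outside this set can average to a point inside it. Pooling batches can therefore erase the evidence. To answer Q1, *we compute a nonlinear statistic within each batch and average afterwards.*

**Principle 2: bound the misalignment from one side.** Overestimating the misalignment of a wrong extractor is harmless. We only need a function that dominates $x_-$ and is small on $[0,1]$. For even $N$, let $\mathrm{Ch}_N$ be the Chebyshev polynomial of degree $N$ and set

$$Q(x)=\frac{1+\mathrm{Ch}_N(1-2x)}{2N^2}=\sum_{j=0}^N Q_jx^j .$$

This polynomial dominates $x_-$ on the real line and is at most $N^{-2}$ on $[0,1]$. To answer Q2, *we estimate a rescaled $Q$ without bias.*

**Principle 3: let the horizon set the degree.** An unbiased estimate needs $N\le B$, and our variance bound grows exponentially in $N$. Averaging over $T$ rounds absorbs a small power of $T$. To answer Q3, *we take $N$ of order $\min\{B,\log T\}$.*

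These principles lead to the following statistic. Let $X_1,\dots,X_{2m}\in[-1,1]$, and let $N$ be even with $2\le N\le m$. From the first $m$ values, compute the mean $\hat\mu$, the mean square $\hat w$, and

$$W=\sqrt{2\hat wN/m}+6N/m,\qquad L=16W .$$

From the last $m$ values, form $N$ disjoint groups of size $\lfloor m/N\rfloor$, with means $Y_1,\dots,Y_N$. Define

$$\psi=\begin{cases}0,&\hat\mu>W,\\ -Y_1,&\hat\mu<-W,\\ L\sum_{j=0}^NQ_j\prod_{l=1}^j(Y_l/L),&|\hat\mu|\le W.\end{cases}\tag{1}$$

**Proposition 1.** *Let the $X_i$ be i.i.d. with mean $\mu$ and second moment $w$.*

*(a) If $\mu\le0$, then $\mathbb E\psi\ge\mu_-/2$.*

*(b) If $\mu\ge0$, then $|\mathbb E\psi|\le C\big(\frac1{mN}+\sqrt{\frac{w}{mN^3}}\big)$.*

*(c) In all cases, $(\mathbb E\psi^2)^{1/2}\le250\cdot6^N$.*

### 3.2 Online Feature Selection with an Alignment Penalty

Assume $B\ge4$. Set $m=\lfloor B/2\rfloor$ and $R=T^{0.29}$. Let $N$ be the largest even integer not exceeding $\min\{m,\,2+(\log T)/45\}$.

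**(1) Building the experts.** For a head $g$, let $\mathrm{err}(h,g)\in[0,1]^K$ list the training errors of $g\circ h$ on the $K$ classes. Cover $[0,1]^K$ by $T^K$ cubes of side $1/T$. For each $h$, keep one head from every cube that contains an error vector. This leaves at most $MT^K$ pairs $(h,g)$.

**(2) Scoring alignment.** Let $\psi_{t,k}(h)$ be the statistic (1) for the values $X_i=s_h(x_t^i)[k]/\rho$, clipped to $[-R,R]$. Put

$$\hat a_t(h)=2\rho\sum_{k=1}^K\psi_{t,k}(h)+R\,\langle r_h(x_t^1),r_h(x_t^2)\rangle .$$

**(3) Scoring the experts.** Add this penalty to the usual label shift risk estimate:

$$\hat\ell_t(h,g)=\langle s_h(x_t^1),\mathrm{err}(h,g)\rangle+\kappa\,\hat a_t(h).$$

> **Algorithm 1.** Set $U=5\kappa\rho KR$ and $\eta=U^{-1}\sqrt{2\log(MT^K)/T}$. In round $t$:
>
> 1. Draw $(h_t,g_t)$ with probability proportional to $\exp\big(-\eta\sum_{t'<t}\hat\ell_{t'}(h,g)\big)$.
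> 2. Predict with $f_t=g_t\circ h_t$.
> 3. Receive $S_t$ and compute $\hat\ell_t$.
>
> The *alignment-only* version sets $\kappa=1$ and drops the first term of $\hat\ell_t$.

### 3.3 Performance Guarantee for Online Generalized Label Shift

Throughout the paper, write

$$D=\min\{B,\log T\},\qquad \varepsilon=\frac K{BD}+\sqrt{\frac K{BD^3}} .$$

**Theorem 1 (upper bound).** *Let $K\ge2$, $B\ge4$ and $T\ge3$, and put $\varepsilon'=\varepsilon+K\sqrt{K+\log M}\;T^{-1/5}$. Under Assumption 1, the alignment-only version of Algorithm 1 has $\mathrm{Mis}\le C\varepsilon'/\sigma$. Under Assumptions 1 and 2, Algorithm 1 has $\mathrm{Reg}\le C\kappa\varepsilon'/\sigma$.*

**Where does $\varepsilon$ come from?** It is the cost of not knowing which extractor is invariant. If all candidates were invariant, we could drop the penalty and take $U=\rho\sqrt K$. The same proof would then give regret $\tilde O(T^{-1/2})$ for fixed $K,M,\sigma$, even at $B=1$.

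### 3.4 No Feature Update Improves the Guarantee

**Theorem 2 (lower bound).** *There are absolute constants $c>0$ and $\kappa_0,C_0\ge1$ with the following property. Let $K\ge4$, $B\ge1$, $T\ge K$ and $\kappa\ge\kappa_0$. There exist a training distribution, two one-hot candidates, and two environments satisfying Assumption 1 with $\sigma=1/4$ and Assumption 2, such that:*

*(i) In each environment, $\mathcal P_t(x\mid y)$ is fixed and the label marginals $q_t$ are i.i.d.*

*(ii) Every learner has $\mathrm{Reg}\ge c\min\{1,\kappa\varepsilon\}$ in one of the environments. Every selection rule has $\mathrm{Mis}\ge c\min\{1,\varepsilon\}$ in one of them.*

*(iii) If $B\le\log T$, the two unlabeled streams have exactly the same law.*

*(iv) If $K\ge C_0D$, then $v_t(h)\le\kappa a_t(h)$ holds with probability one, in every round and for both candidates.*

**Corollary 1 (minimax rates).** *Fix $\sigma\le1/4$. Let $K\ge4$, $M\ge2$, $\kappa\ge\kappa_0$ and $T\ge B^6(K+\log M)^3$. The minimax misalignment under Assumption 1 is $\Theta(\min\{1,\varepsilon\})$. The minimax regret under Assumptions 1 and 2 is $\Theta(\min\{1,\kappa\varepsilon\})$. The constants depend only on $\sigma$.*

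*Proof.* The condition on $T$ gives $\varepsilon'-\varepsilon\le(K/B)T^{-1/30}\le30K/(BD)$, so the theorems match for $B\ge4$. For $B<4$ we have $\varepsilon\ge4/9$, and the trivial upper bound of $1$ suffices. ∎

The rate has three regimes.

| Batch size | Order of $\varepsilon$ |
|---|---|
| $B\le\log T$ | $K/B^2$ |
| $\log T\le B\le K\log T$ | $K/(B\log T)$ |
| $B\ge K\log T$ | $\sqrt{K/B}\,/\,(\log T)^{3/2}$ |

**Can batch accumulation or a better self-supervised loss remove the floor?** No. The learner in Theorem 2 knows the training distribution, keeps every batch, and may output any classifier. This covers OLS-OFU with any loss, update frequency and base algorithm.

**How large must a batch be?** For fixed $\kappa$ and an unlimited horizon, the minimax regret tends to zero exactly when $B/\sqrt K\to\infty$. By part (iv), constant regret persists for $B\le\sqrt K$ and large $K$ even if alignment certifies invariance in every single round.

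## 4 The Hard Instance

### 4.1 Instance Set-up

**Classes and extractors.** Let $J=\lfloor(K-2)/2\rfloor\ge K/5$. There are two groups $I_0,I_1$ of $J$ rare classes each, with $I=I_0\cup I_1$. There are also a main class $\star$ and a probe class $\diamond$. If $K$ is odd, the remaining class never occurs at test time.

Inputs are pairs $x=(x[0],x[1])\in[K]^2$. The candidates are $h^i(x)=\mathbf e_{x[i]}$ for $i\in\{0,1\}$.

Let $b=1/(8J)$, and fix $0<\delta\le b$ and $0<\gamma\le1/4$. Put $\beta=1-2Jb-J\delta\in[5/8,3/4]$. Define distributions $\pi_0,\pi_1$ on $I\cup\{\star\}$ by

$$\pi_i[k]=b+\delta\,\mathbf 1\{k\in I_i\}\quad(k\in I),\qquad\pi_i[\star]=\beta .$$

**Training distribution.** Labels are uniform. A class $k\ne\star$ produces the input $(k,k)$. Class $\star$ produces independent $x[0]\sim\pi_0$ and $x[1]\sim\pi_1$. Thus $C_{h^i}$ is the identity matrix with column $\star$ replaced by $\pi_i$. Since $\|\mathbf e_\star-\pi_i\|_2\le2(1-\beta)\le3/4$, its smallest singular value is at least $1/4$.

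**Test domains.** Let $\xi_0=(\diamond,\star)$ and $\xi_1=(\star,\diamond)$. In environment $i$:

- A rare class $k$ produces $(k,k)$.
- Class $\diamond$ produces $\xi_i$.
- Class $\star$ produces $(k,k)$ with probability $\pi_i[k]$ for each $k\in I$, produces $\xi_{1-i}$ with probability $\gamma$, and produces $(\star,\star)$ with probability $\beta-\gamma$.

The extractor $h^i$ is invariant in environment $i$. The two environments give opposite labels to $\xi_0$ and $\xi_1$.

**Label shift.** Each round draws a fresh vector $z\in[-1,\infty)^I$. In environment $i$, it has $z_k\ge0$ for $k\in I_i$. Put

$$\lambda_k=b+\delta(1+z_k),\qquad\Sigma=\beta+\gamma+\sum_{k\in I}\lambda_k .$$

The label marginal is

$$q[\star]=\frac1\Sigma,\qquad q[\diamond]=\frac\gamma\Sigma,\qquad q[k]=\frac{\lambda_k-\pi_i[k]}\Sigma\quad(k\in I).$$

These numbers are nonnegative and sum to one, so $\Sigma\ge1$. Given $z$, the input has law $\Lambda_z/\Sigma$ in *both* environments, where

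$$\Lambda_z(k,k)=\lambda_k\ \ (k\in I),\qquad\Lambda_z(\xi_0)=\Lambda_z(\xi_1)=\gamma,\qquad\Lambda_z(\star,\star)=\beta-\gamma.\tag{2}$$

The law of $z$ is built from the following pair.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, for each integer $N\ge2$, there are finitely supported distributions $\nu$ on $[0,N^2]$ and $\nu'$ on $[-1,N^2]$ with these properties:*

- *Their first $N+1$ moments agree.*
- *$\nu'(\{-1\})\ge1/24$.*
- *Under both, $\mathbb E[(z+2)e^{(z+1)/(2N)}]\le C_1$.*

For $N=2$, $\nu$ puts masses $(3/5,2/5)$ on $(0,2)$, and $\nu'$ puts masses $(4/25,20/25,1/25)$ on $(-1,1,4)$.

Let $\Gamma_i$ be the product law with $z_k\sim\nu$ on $I_i$ and $z_k\sim\nu'$ on $I_{1-i}$. Environment $i$ draws $z$ from the tilted law

$$\Pi_i(dz)\propto\Sigma(z)^\theta\,\Gamma_i(dz).$$

The parameters depend on the regime.

- **Small batches, $B\le\log T$.** Take $N=B+1$, $\theta=B$ and $\delta=\min\{b,\,1/(4BN)\}$.
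- **Large batches, $B>\log T$.** Take $N=\lceil4\log T\rceil$, $\theta=0$ and $\delta=\min\big\{b,\ 10^{-3}\max\{1/(BN),\sqrt{b/(BN^3)}\}\big\}$.

In both cases,

$$\theta\delta\le\frac1{4N},\qquad J\delta\ge c\min\{1,\varepsilon\}.\tag{3}$$

The tilt cancels the normalization in the likelihood of a batch. It lets us match moments exactly in order $K$ coordinates at once while keeping $q$ in the simplex.

### 4.2 Results

The wrong extractor is misaligned, but the batches do not reveal which extractor is wrong.

**Lemma 2.** *Let $c_1=1/(192C_1^2)$. In environment $i$,*

$$\mathbb E[1/\Sigma]\ge c_1,\qquad\mathbb E\,a_t(h^{1-i})\ge c_1J\delta,\qquad v_t(h^{1-i})=2(J\delta+\gamma)/\Sigma .$$

**Lemma 3.** *The two laws of $(S_1,\dots,S_T)$ are identical when $B\le\log T$. Otherwise their total variation distance is at most $1/2$.*

With enough classes, the misalignment can be made to occur in every round.

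**Lemma 4.** *If $K\ge C_0D$ for a large enough absolute constant $C_0$, the laws $\Pi_i$ can be modified so that Lemmas 2 and 3 still hold and $a_t(h^{1-i})\ge J\delta/(48\Sigma)$ almost surely in environment $i$.*

Appendix D proves the four lemmas and derives Theorem 2.

## 5 Conclusion and Future Work

Even when alignment certifies invariance, the batch size limits adaptation to online generalized label shift. Under the conditions of Corollary 1, the regret that remains on an unlimited stream is of order $\min\{1,\kappa K/B^2\}$. This is a worst-case statement, and it is compatible with the empirical gains reported in [4].

**Discussion and future work.** Our hard instance redraws the label marginal in every round. It therefore addresses static guarantees, which place no limit on the speed of the shift. We do not determine the rate under a variation budget, the lower bound for $K\le3$, or the optimal dependence on $\sigma$. We also leave open whether an almost sure version of Assumption 2 helps when $K$ is much smaller than $D$. Finally, Algorithm 1 enumerates its experts, and it would be useful to know whether statistic (1) works as a training loss.

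## A Further Related Work

**Limits of unlabeled adaptation.** The classical obstruction to unlabeled adaptation survives exact knowledge of the unlabeled test distribution [5]. Setting $\delta=0$ in our instance gives an example of that kind. Jhawar and Wang [11] apply a two-point argument to the evidence available for selecting an adaptation method, and show that order-blind summaries can lose the relevant information. Zhou et al. [12] bound recovery time in a proxy-gradient model. In our instance, the unlabeled distributions of the individual rounds do identify the invariant extractor, and the learner sees the whole ordered stream. The obstacle is the number of samples per round.

**Polynomial methods.** Combining a pilot sample with an unbiased polynomial estimate is an established technique, as is proving lower bounds by matching moments [13–15]. Our Poisson comparison follows this literature. Moment matching has also been applied to positivity hypotheses in Gaussian models [16, 17]. Products of two samples from the same round are used for testing in [18]. The separation argument in Lemma 4 follows the approach of Austrin and Håstad [19]. Our contributions are the minimax rates for adaptation, the variance-adaptive one-sided score, and the exact multiclass construction with a fixed test domain.

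## B Proof of Proposition 1

We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable.

**The polynomial.** We have $|\mathrm{Ch}_N|\le1$ on $[-1,1]$, and $1+N^2(y-1)\le\mathrm{Ch}_N(y)\le(2y)^N$ for $y\ge1$. Since $\mathrm{Ch}_N$ is even,

$$Q(x)\ge x_-\ \ (x\in\mathbb R),\qquad Q(x)\le N^{-2}\max\{1,(4x)^N\}\ \ (x\ge0).\tag{4}$$

All roots of $\mathrm{Ch}_N(1-2x)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $\mathrm{Ch}_N(3)\le6^N$. Hence $\sum_j|Q_j|\le6^N$.

**The first half of the sample.** We use the empirical Bernstein inequality [20, Theorem 1]. For $m$ i.i.d. variables in an interval of length $2$, with empirical variance $\hat V=\hat w-\hat\mu^2$, it states that for every $x>0$,

$$\mathbb P\Big(|\hat\mu-\mu|>\sqrt{2\hat Vx/m}+6x/m\Big)\le3e^{-x}.$$

Let $Z=|\hat\mu-\mu|/W$ and $Z_+=\max\{Z-1,0\}$. Taking $x=(1+s)N$ gives

$$\mathbb P(Z_+>s)\le3e^{-N}e^{-sN}\qquad(s\ge0).$$

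Since $3e^{-N}<1/2$, integration gives $\mathbb EZ_+^{2N}\le(2N)!/N^{2N}\le2^{2N}$. We obtain

$$\mathbb P(Z>1)<\tfrac12,\qquad\|1+Z\|_{2N}\le4,\qquad\|Z_+\|_2\le\frac{\sqrt6\,e^{-N/2}}N\le\frac2{N^2}.\tag{5}$$

Given the first half, the mean of $\psi$ in the three cases of (1) is $0$, $-\mu$ and $LQ(\mu/L)$, respectively. In the third case, $|\mu|\le(1+Z)W$.

**Part (a).** Let $\mu\le0$. The first case forces $Z>1$, so it has probability below $1/2$. In the other two cases, the conditional mean is at least $\mu_-$ by (4).

**Part (b).** Let $\mu\ge0$. The second case forces $\mu\le Z_+W$. By Cauchy–Schwarz and (5), it contributes at most $2\|W\|_2/N^2$ in absolute value. In the third case, (4) gives

$$0\le LQ(\mu/L)\le\frac{16W}{N^2}\Big(1+\Big(\frac{1+Z}4\Big)^N\Big).$$

The right side has mean at most $32\|W\|_2/N^2$. The claim follows from $\|W\|_2\le\sqrt{2wN/m}+6N/m$.

**Part (c).** Put $Z'=\sqrt{2wN/m}\,/W$ and $y=wm/N$. We always have $Z'^2\le y/18$, and we have $Z'^2\le2$ when $\hat w\ge w/2$. The Chernoff bound gives $\mathbb P(\hat w<w/2)\le e^{-yN/8}$. Therefore

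$$\mathbb EZ'^{2N}\le2^N+(ye^{-y/8}/18)^N\le4^N,$$

and $\|1+Z+Z'\|_{2N}\le6$.

Condition on a first half that falls in the third case. Each group has at least $m/(2N)$ members, so each $Y_l/L$ has conditional $L_2$ norm at most $(1+Z+Z')/16$. The $Y_l$ are independent and $L\le120$. The conditional $L_2$ norm of $\psi$ is thus at most

$$120\cdot6^N\Big(1+\Big(\frac{1+Z+Z'}{16}\Big)^N\Big).$$

This expression has $L_2$ norm at most $240\cdot6^N$. In the other two cases, $|\psi|\le1$. ∎

## C Proof of Theorem 1

**The penalty.** Fix $h$ and condition on $\mathcal P_t$. Let $w_k$ be the second moment of $s_h(x)[k]/\rho$. Then $\sum_kw_k\le1$, so $\sum_k\sqrt{w_k}\le\sqrt K$. Also $m\ge B/3$ and $N\ge D/90$. The bounds in Proposition 1(b) therefore sum over $k$ to at most $C\varepsilon$.

Our choice of $N$ gives $6^N\le36\,T^{0.04}$. Clipping changes each mean by at most $\mathbb E\psi^2/R\le CT^{-0.21}$.

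Write $\bar r=\mathbb E_{\mathcal P_t}r_h(x)$. The last term of $\hat a_t(h)$ has mean $R\|\bar r\|_2^2$. This is at least $\|\bar r\|_2-1/R$, and it is zero for invariant $h$.

Combining these facts with Proposition 1(a) and (b), and setting $\zeta=C\rho(\varepsilon+KT^{-1/5})$, we get

$$\mathbb E\hat a_t(h)\ge\mathbb Ea_t(h)-\zeta\ \ \text{for all }h,\qquad\mathbb E\hat a_t(h)\le\zeta\ \ \text{for invariant }h.\tag{6}$$

**The scores.** For every expert, the definition of $v_t$, Assumption 2 and (6) give

$$\mathbb E\,\ell(g\circ h;\mathcal P_t)\le\mathbb E\langle u_t(h),\mathrm{err}(h,g)\rangle+\kappa\,\mathbb Ea_t(h)\le\mathbb E\hat\ell_t(h,g)+\kappa\zeta .\tag{7}$$

For invariant $h$ we have $\ell(g\circ h;\mathcal P_t)=\langle q_t,\mathrm{err}(h,g)\rangle$, and so

$$\mathbb E\hat\ell_t(h,g)\le\mathbb E\,\ell(g\circ h;\mathcal P_t)+\kappa\zeta.\tag{8}$$

The same identity shows that restricting the comparator to the retained heads costs at most $1/T$.

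**Aggregation.** All scores lie in $[-U,U]$. For any such sequence and at most $MT^K$ experts, the exponential weights $p_t$ of Algorithm 1 satisfy [21, Theorem 2.2]

$$\sum_t\langle p_t,\hat\ell_t\rangle-\min_{(h,g)}\sum_t\hat\ell_t(h,g)\le U\sqrt{2T\log(MT^K)}.$$

The pair $(\mathcal P_t,S_t)$ is independent of $p_t$. Taking expectations and using (7) and (8),

$$\mathrm{Reg}\le2\kappa\zeta+\frac1T+5\kappa\rho K\,T^{-0.21}\sqrt{2(\log M+K\log T)}\le\frac{C\kappa\varepsilon'}\sigma .$$

For the alignment-only version, use (6) in place of (7) and (8). This does not require Assumption 2. ∎

## D Proof of Theorem 2

### D.1 Proof of Lemma 1

Take the $N+3$ nodes $\{-1,2\}\cup\{j^2:0\le j\le N\}$, with weights

$$\omega_z=\frac{(N!)^2}{\prod_{z'\ne z}(z'-z)} .$$

Up to a common factor, these are the weights of a divided difference of order $N+2$. Hence $\sum_z\omega_zp(z)=0$ for every polynomial $p$ of degree at most $N+1$. In particular, the positive and negative parts of $\omega$ have the same mass $A$.

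Let $\nu'$ be the normalized positive part and $\nu$ the normalized negative part. Their first $N+1$ moments agree. Since $\omega_{-1}>0$, the law $\nu$ is supported on $[0,N^2]$.

Euler's products give $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$ and $\prod_{j\ge1}|1-2j^{-2}|=|\sin(\pi\sqrt2)|/(\pi\sqrt2)>1/6$. Therefore

$$\omega_{-1}=\frac1{3\prod_{j=1}^N(1+j^{-2})}\in\Big[\frac1{12},\frac16\Big],\qquad|\omega_0|=\frac12,\qquad|\omega_2|=\frac1{6\prod_{j=1}^N|1-2j^{-2}|}\le1 .$$

For $1\le j\le N$, we have $\prod_{0\le l\le N,\,l\ne j}|l^2-j^2|=(N-j)!\,(N+j)!/2$. Moreover,

$$\frac{(N!)^2}{(N-j)!\,(N+j)!}=\prod_{l=1}^j\Big(1-\frac j{N+l}\Big)\le e^{-j^2/(2N)}.$$

It follows that

$$|\omega_{j^2}|\le\frac{2e^{-j^2/(2N)}}{(j^2+1)\,|j^2-2|}.\tag{9}$$

These bounds give $\sum_z|\omega_z|\le4$, so $1/2\le A\le2$ and $\nu'(\{-1\})\ge1/24$. By (9), the term at $z=j^2$ in $\sum_z|\omega_z|(z+2)e^{(z+1)/(2N)}$ is at most $C/j^2$. This sum is therefore bounded uniformly in $N$, which proves the last property. ∎

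### D.2 Proof of Lemma 2

By (2), both extractors have the same feature marginal. It puts mass $\lambda_k/\Sigma$ on $k\in I$, mass $\gamma/\Sigma$ on $\diamond$, and mass $\beta/\Sigma$ on $\star$. Let $j=1-i$. Solving the linear system with matrix $C_{h^j}$ gives

$$u_t(h^j)[\star]=\frac1\Sigma,\qquad u_t(h^j)[\diamond]=\frac\gamma\Sigma,\qquad u_t(h^j)[k]=\frac{\lambda_k-\pi_j[k]}\Sigma\quad(k\in I).$$

The last expression is nonnegative for $k\in I_i$ and equals $\delta z_k/\Sigma$ for $k\in I_j$. The only negative node is $-1$, so

$$a_t(h^j)=\frac\delta\Sigma\,\#\{k\in I_j:z_k=-1\}.\tag{10}$$

The table lists the two joint laws in the definition of $v_t(h^j)$, multiplied by $\Sigma$.

| (feature, label) | true | implied by $u_t(h^j)$ |
|---|---|---|
| $(k,k)$, $k\in I$ | $\lambda_k-\pi_i[k]$ | $\lambda_k-\pi_j[k]$ |
| $(k,\star)$, $k\in I$ | $\pi_i[k]$ | $\pi_j[k]$ |
| $(\star,\diamond)$ and $(\diamond,\star)$ | $\gamma$ each | $0$ |
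| $(\diamond,\diamond)$ | $0$ | $\gamma$ |
| $(\star,\star)$ | $\beta-\gamma$ | $\beta$ |

The columns have equal total mass and differ by $4J\delta+4\gamma$ in $\ell_1$. This gives the formula for $v_t$.

It remains to control the tilt. Let $\Sigma_k$ be the value of $\Sigma$ with $z_k$ set to $-1$, so that $1/2\le\Sigma_k\le\Sigma$. Given the other coordinates $z_{-k}$, the law of $z_k$ is $\nu$ or $\nu'$ reweighted by

$$\Big(1+\frac{\delta(z_k+1)}{\Sigma_k}\Big)^\theta\in\big[1,\ e^{(z_k+1)/(2N)}\big],$$

where we used (3). By Lemma 1, the normalizing constant lies in $[1,C_1]$. Hence

$$\mathbb E[z_k+1\mid z_{-k}]\le C_1\ \ (k\in I),\qquad\mathbb P(z_k=-1\mid z_{-k})\ge\frac1{24C_1}\ \ (k\in I_j).$$

The first bound gives $\mathbb E\Sigma\le5/4+2J\delta C_1\le2C_1$. By Jensen's inequality, $\mathbb E[1/\Sigma]\ge1/(2C_1)$. For $k\in I_j$, the second bound gives

$$\mathbb E\,\frac{\mathbf 1\{z_k=-1\}}\Sigma\ge\frac1{24C_1}\,\mathbb E\frac1{\Sigma_k}\ge\frac1{48C_1^2}.$$

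Summing over $k\in I_j$ in (10) completes the proof. ∎

### D.3 Proof of Lemma 3

**Small batches.** With $\theta=B$, a batch $(x^1,\dots,x^B)$ has probability

$$\frac{\int\prod_{l=1}^B\Lambda_z(x^l)\,\Gamma_i(dz)}{\int\Sigma(z)^B\,\Gamma_i(dz)}\tag{11}$$

in environment $i$. Both integrands are polynomials in $z$ of degree at most $B$, and neither depends on $i$. The product laws $\Gamma_0$ and $\Gamma_1$ agree on all such polynomials. The batches are i.i.d., so the two streams have the same law.

**Large batches.** Let $n=8B$. Given $z$, draw an independent $\mathrm{Poisson}(n\Lambda_z(x))$ number of copies of each input $x$. Shuffle them and keep the first $B$, returning a fixed batch if there are fewer than $B$.

Conditional on having enough points, the result is an i.i.d. batch from $\Lambda_z/\Sigma$. Since $\Sigma\ge1$, the failure probability is at most $e^{B-n(1-1/e)}\le e^{-4B}\le T^{-4}$. The map from counts to batches is the same in both environments, so it suffices to compare the counts.

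Since $\theta=0$, the counts stay independent after averaging over $z$. Only the counts at $(k,k)$ for $k\in I$ have different laws in the two environments. Each is a mixture of $\mathrm{Poisson}(n\lambda_k)$ laws, with $z_k\sim\nu$ in one environment and $z_k\sim\nu'$ in the other.

Write $n\lambda_k=\alpha+y$, where $\alpha=n(b+\delta+\delta N^2)$ and $y=n\delta(z_k-N^2)$. Then $|y|\le2n\delta N^2$. The Poisson mass functions satisfy

$$\sum_{l\ge0}\frac{p_{\alpha+y}(l)\,p_{\alpha+y'}(l)}{p_\alpha(l)}=e^{yy'/\alpha}.$$

By Cauchy–Schwarz and moment matching, the total variation distance between the two mixtures satisfies

$$\mathrm{TV}^2\le\frac14\sum_{j>N}\frac{\big(\int y^j\,d(\nu-\nu')\big)^2}{\alpha^j\,j!}\le\sum_{j>N}\frac{H^j}{j!},\qquad H=\frac{4n^2\delta^2N^4}\alpha .$$

Our choice of $\delta$ gives

$$H\le32B\min\{\delta N^2,\ \delta^2N^4/b\}\le N/e^3.$$

Thus $H^j/j!\le e^{-2j}$ for $j>N$, and $\mathrm{TV}\le e^{-N}\le T^{-4}$.

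The two batch laws are therefore within $(K+2)T^{-4}$ of each other. Since $4\le K\le T$, the two stream laws are within $(K+2)T^{-3}\le1/8$. ∎

### D.4 Proof of Lemma 4

Under $\Gamma_i$, the coordinates in $I_{1-i}$ can be generated as follows. Draw independent bits $\chi_k$ with mean $1/24$. Set $z_k=-1$ if $\chi_k=1$. Otherwise draw $z_k$ independently from the normalized remainder of $\nu'$.

Let $\mathcal G=\{\chi:\sum_k\chi_k\ge J/48\}$. The Chernoff bound gives $\mathbb P(\mathcal G^c)\le e^{-J/192}$. On $\mathcal G$, equation (10) gives $a_t(h^{1-i})\ge J\delta/(48\Sigma)$. We modify the law of $\chi$ so that $\mathcal G$ always holds. To retain Lemma 2, it then suffices to check that $\mathbb E[1/\Sigma]\ge1/(4C_1)$.

**Large batches.** For large $C_0$ we have $e^{-J/192}\le T^{-4}$. Condition on $\mathcal G$ in every round. This moves each stream law by at most $T^{-3}$, so their distance remains below $1/2$. It at most doubles $\mathbb E\Sigma$, so $\mathbb E[1/\Sigma]\ge1/(4C_1)$.

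**Small batches.** We claim that some law supported on $\mathcal G$ has the same moments, up to degree $B$, as the independent bits.

Suppose not. Separate the target moment vector from the convex hull of the moment vectors of points in $\mathcal G$. This gives a polynomial $F(\chi)$ of degree at most $B$ that is positive on $\mathcal G$ and has mean zero under the independent law. Under that law,

$$\|F\|_1=2\,\mathbb EF_-\le2e^{-J/384}\|F\|_2 .$$

Hypercontractivity [22, Chapter 10] states that a polynomial of degree at most $B$ in independent bits of fixed bias satisfies $\|F\|_4\le C_2^B\|F\|_2$, where $C_2$ depends only on the bias. Hölder's inequality then gives $\|F\|_2\le C_2^{2B}\|F\|_1$. Since $F\ne0$, we obtain $1\le2C_2^{2B}e^{-J/384}$. This is false when $K\ge C_0B$ and $C_0$ is large, which proves the claim.

Use this law for $\chi$ in $\Gamma_i$, and tilt by $\Sigma^B$ as before. Any $B$ coordinates of $z$ keep their joint law under $\Gamma_i$. Hence (11) is unchanged, and so is

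$$\mathbb E[1/\Sigma]=\int\Sigma^{B-1}d\Gamma_i\Big/\int\Sigma^Bd\Gamma_i\ge\frac1{2C_1}.\qquad∎$$

### D.5 Completing the Proof

Set $\kappa_0=4/c_1$ and $\gamma=\min\{1/4,\ c_1\kappa J\delta/4\}$. If $K\ge C_0D$, use the modified laws of Lemma 4.

Section 4.1 verified Assumption 1 and part (i), and Lemma 3 gives part (iii). Our choices imply $2(J\delta+\gamma)\le c_1\kappa J\delta$. Together with Lemma 2 and $\Sigma\ge1$, this proves Assumption 2 for the wrong extractor. Together with Lemma 4, it proves part (iv) for that extractor. The invariant extractor has $a_t=v_t=0$.

It remains to prove (ii). Write $\mathbb E_i$ and $\mathbb P_i$ for environment $i$, and let $\bar{\mathcal P}_i=\mathbb E_i\mathcal P_t$. Since $f_t$ is independent of $\mathcal P_t$, its expected loss equals its expected loss under $\bar{\mathcal P}_i$.

On the support of $\bar{\mathcal P}_i$, the extractor $h^i$ merges only the inputs $\xi_{1-i}$ and $(\star,\star)$. Both always have label $\star$. Some head on $h^i$ is therefore Bayes optimal for $\bar{\mathcal P}_i$, and the regret is the average excess over the Bayes risk. Each input contributes a nonnegative amount to this excess.

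Keep only the contribution of $\xi_0$. This input has mass at least $c_1\gamma$ in both environments. Its label is $\diamond$ in environment $0$ and $\star$ in environment $1$. By Lemma 3,

$$\mathrm{Reg}_0+\mathrm{Reg}_1\ge\frac{c_1\gamma}T\sum_{t=1}^T\Big(1-\mathbb E_0f_t(\xi_0)[\diamond]+\mathbb E_1f_t(\xi_0)[\diamond]\Big)\ge\frac{c_1\gamma}2 .$$

Similarly, $h_t$ is independent of $\mathcal P_t$, and (10) gives $a_t\le J\delta\le1$. By Lemmas 2 and 3,

$$\mathrm{Mis}_0+\mathrm{Mis}_1\ge\frac{c_1J\delta}T\sum_{t=1}^T\Big(\mathbb P_0(h_t=h^1)+\mathbb P_1(h_t=h^0)\Big)\ge\frac{c_1J\delta}2 .$$

By (3), we have $J\delta\ge c\min\{1,\varepsilon\}$ and $\gamma\ge c\min\{1,\kappa\varepsilon\}$. This proves part (ii). ∎
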